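# A SHORT PROOF OF C-STATIONARITY FOR THE INEXACT SCHOLTES RELAXATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanzow and Schwartz proved that a limit of $\varepsilon_k$-stationary points of Scholtes' relaxed problems, with relaxation parameters $t_k\downarrow0$, is C-stationary if it satisfies MPEC-MFCQ and $\varepsilon_k=o(t_k)$. We derive this theorem from two algebraic identities and one passage to the limit. The proof needs only $\varepsilon_k=o(\sqrt{t_k})$, and an example shows that $\varepsilon_k=O(\sqrt{t_k})$ is not enough. Under the same constraint qualification, the argument also covers the relaxation by Lin and Fukushima, where it weakens the tolerance condition from $o(t_k^2)$ to $o(t_k)$.

**Key Words:** Mathematical programs with equilibrium constraints; Inexact relaxation methods; Approximate KKT-points; C-stationarity.

## 1 Introduction

The subject of this note is the *mathematical program with equilibrium constraints* (MPEC)

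$$
\min f(x)\quad\text{s.t.}\quad
\begin{array}{ll}
g_i(x)\le0 & \forall i=1,\dots,m,\\
h_i(x)=0 & \forall i=1,\dots,p,\\
G_i(x)\ge0,\ H_i(x)\ge0,\ G_i(x)H_i(x)=0 & \forall i=1,\dots,q,
\end{array}
\tag{1}
$$

with continuously differentiable data $f,g_i,h_i,G_i,H_i:\mathbb R^n\to\mathbb R$.

Scholtes [9] proposed to replace $G_i(x)H_i(x)=0$ by $G_i(x)H_i(x)\le t$ and to let $t\downarrow0$. He showed that limits of exact KKT-points are C-stationary under MPEC-LICQ, and Hoheisel, Kanzow and Schwartz [2] weakened this assumption to MPEC-MFCQ. The central result of Kanzow and Schwartz [5, Theorem 3.2] is that the conclusion survives when the KKT-conditions hold only up to an error $\varepsilon_k=o(t_k)$. They also show that several newer relaxations lose their convergence properties under such errors.

The proof in [5] splits the multipliers according to the active index sets and shows that certain limiting multipliers have disjoint supports. It then obtains boundedness and the sign condition by separate indirect arguments. Hoheisel et al. [3, Theorem 3.1] use a case analysis of the same kind for vanishing constraints, with $\varepsilon_k=O(t_k)$.

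We avoid this analysis by looking only at the total coefficients $u_i,v_i$ of $-\nabla G_i,-\nabla H_i$ in the gradient of the Lagrangian. One identity bounds $u_iG_i-v_iH_i$, and a second one bounds $u_iv_i$ from below. Both hold at every iterate and for every index, and C-stationarity is their limit. The second identity also gives the sharp tolerance $\varepsilon_k=o(\sqrt{t_k})$.

The other ingredients are known. Combining multipliers in this way is customary and is done in [5, Sections 5–7] for three other relaxations. Normalizing them together with the multiplier of the objective is the classical Fritz John device. Passing from approximate multiplier conditions to MPEC-stationarity is the idea behind the sequential optimality conditions of Andreani et al. [1] and Ramos [7]. Our contribution is the use of the identities (7), (10) and (11), together with the resulting tolerances, for which we know no earlier source. The proofs below use no result from these papers.

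Section 2 fixes the definitions. Section 3 contains the proof for Scholtes' relaxation, and Section 4 adapts it to the relaxation by Lin and Fukushima [6]. Section 5 gives some final remarks.

## 2 Preliminaries

### 2.1 Standard Nonlinear Programs

For a nonlinear program $\min f(x)$ s.t. $g(x)\le0$, $h(x)=0$, we use the notion of inexactness from [5].

**Definition 2.1** Let $\varepsilon\ge0$. A point $x$ is *$\varepsilon$-stationary* if there are multipliers $\lambda,\mu$ with

$$
\Big\|\nabla f(x)+\sum_i\lambda_i\nabla g_i(x)+\sum_i\mu_i\nabla h_i(x)\Big\|_\infty\le\varepsilon
$$

and, for all $i$,

$$
g_i(x)\le\varepsilon,\qquad \lambda_i\ge-\varepsilon,\qquad |\lambda_ig_i(x)|\le\varepsilon,\qquad |h_i(x)|\le\varepsilon .
$$

### 2.2 Mathematical Programs with Complementarity Constraints

For the MPEC (1), write

$$
D(x;\sigma,\lambda,\mu,u,v):=\sigma\nabla f(x)+\sum_{i=1}^m\lambda_i\nabla g_i(x)+\sum_{i=1}^p\mu_i\nabla h_i(x)-\sum_{i=1}^q\big(u_i\nabla G_i(x)+v_i\nabla H_i(x)\big).
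$$

At a feasible point $x^*$, consider the conditions

$$
\lambda_i\ge0,\qquad\lambda_ig_i(x^*)=0,\qquad u_iG_i(x^*)=0,\qquad v_iH_i(x^*)=0\qquad\text{for all }i.
\tag{2}
$$

They say that $\lambda\ge0$ and that inactive constraints have zero multipliers. The usual definitions, see [5, 8], then read as follows.

**Definition 2.2** A feasible point $x^*$ of (1)

(a) is *C-stationary* if $D(x^*;1,\lambda,\mu,u,v)=0$ for some multipliers satisfying (2) and $u_iv_i\ge0$ for all $i$ with $G_i(x^*)=H_i(x^*)=0$;

(b) satisfies *MPEC-MFCQ* if $D(x^*;0,\lambda,\mu,u,v)=0$ and (2) together imply $(\lambda,\mu,u,v)=0$.

## 3 The Relaxation by Scholtes

For $t>0$, let $\mathrm{NLP}^S(t)$ be the program

$$
\min f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad G(x)\ge0,\quad H(x)\ge0,\quad G_i(x)H_i(x)-t\le0\ \ \forall i.
\tag{3}
$$

The next theorem contains [5, Theorem 3.2], which is the same statement under the stronger assumption $\varepsilon_k=o(t_k)$.

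**Theorem 3.1** *Let $t_k\downarrow0$ and $\varepsilon_k=o(\sqrt{t_k})$. Let $x^k$ be an $\varepsilon_k$-stationary point of $\mathrm{NLP}^S(t_k)$, and suppose that $x^k\to x^*$. Then $x^*$ is feasible for (1). If MPEC-MFCQ holds at $x^*$, then $x^*$ is C-stationary.*

**Proof:** The constraints in (3) hold at $x^k$ up to $\varepsilon_k\to0$, and $t_k\to0$, so $x^*$ is feasible.

*Step 1: Two identities.* Let $\lambda^k,\mu^k,\gamma^k,\nu^k,\delta^k$ be the multipliers of the five groups of constraints in (3). By Definition 2.1,

$$
|\gamma_i^kG_i(x^k)|\le\varepsilon_k,\qquad|\nu_i^kH_i(x^k)|\le\varepsilon_k,\qquad\big|\delta_i^k\big(G_i(x^k)H_i(x^k)-t_k\big)\big|\le\varepsilon_k.
\tag{4}
$$

Replace $\gamma^k$ and $\nu^k$ by their positive parts. This preserves (4) and moves each entry by at most $\varepsilon_k$, so the gradient of the Lagrangian still tends to zero. With

$$
u_i^k:=\gamma_i^k-\delta_i^kH_i(x^k),\qquad v_i^k:=\nu_i^k-\delta_i^kG_i(x^k),
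\tag{5}
$$

we therefore have

$$
D(x^k;1,\lambda^k,\mu^k,u^k,v^k)\to0,\qquad\lambda_i^k\ge-\varepsilon_k,\qquad|\lambda_i^kg_i(x^k)|\le\varepsilon_k.
\tag{6}
$$

Fix $i$ and $k$, and suppress the indices and the argument $x^k$. Put $r:=\gamma G+\nu H-\delta(GH-t)$, so that $|r|\le3\varepsilon$ by (4). Multiplying out (5) gives

$$
uG-vH=\gamma G-\nu H,\qquad\qquad uv=\gamma\nu+t\delta^2-r\delta.
\tag{7}
$$

Since $\gamma\nu\ge0$ and $t\delta^2-r\delta\ge-r^2/(4t)$, it follows that

$$
|u_i^kG_i(x^k)-v_i^kH_i(x^k)|\le2\varepsilon_k,\qquad u_i^kv_i^k\ge-\frac{9\varepsilon_k^2}{4t_k}.
\tag{8}
$$

Both right-hand sides tend to zero.

*Step 2: The limit.* Let $s_k:=\|(1,\lambda^k,\mu^k,u^k,v^k)\|\ge1$. Along a subsequence, $(1,\lambda^k,\mu^k,u^k,v^k)/s_k$ converges to a unit vector $(\sigma,\lambda,\mu,u,v)$ with $\sigma\ge0$. Divide (6) and the first inequality in (8) by $s_k$, and the second one by $s_k^2$. In the limit, for all $i$,

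$$
\begin{gathered}
D(x^*;\sigma,\lambda,\mu,u,v)=0,\qquad\lambda_i\ge0,\qquad\lambda_ig_i(x^*)=0,\\
u_iG_i(x^*)=v_iH_i(x^*),\qquad u_iv_i\ge0.
\end{gathered}
\tag{9}
$$

One of $G_i(x^*)$ and $H_i(x^*)$ is zero, so both sides of $u_iG_i(x^*)=v_iH_i(x^*)$ vanish, and (2) holds. If $\sigma$ were zero, MPEC-MFCQ would force the whole unit vector to vanish. Hence $\sigma>0$, and the multipliers $(\lambda,\mu,u,v)/\sigma$ show that $x^*$ is C-stationary. $\square$

The tolerance condition cannot be weakened. We show this with a scaled version of the problem from [5, Example 5.5].

**Example 3.2** For $c>0$, consider

$$
\min\ c\,(x_2-x_1)\quad\text{s.t.}\quad x_1\ge0,\quad x_2\ge0,\quad x_1x_2=0.
$$

MPEC-MFCQ holds at the origin. The only possible multipliers there are $u=-c$ and $v=c$, so the origin is not C-stationary.

The point $x^t:=(0,\sqrt t)$ is feasible for $\mathrm{NLP}^S(t)$. With $\gamma=0$, $\nu=c$, $\delta=c/\sqrt t$, the gradient of the Lagrangian vanishes, and the three products in (4) have absolute values $0$, $c\sqrt t$, $c\sqrt t$. Thus $x^t$ is $c\sqrt t$-stationary, and it converges to the origin as $t\downarrow0$.

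Whenever $\varepsilon_k/\sqrt{t_k}\not\to0$, some $c>0$ satisfies $\varepsilon_k\ge c\sqrt{t_k}$ along a subsequence. On that subsequence, the example violates the conclusion of Theorem 3.1.

## 4 The Relaxation by Lin and Fukushima

The program $\mathrm{NLP}^{LF}(t)$ from [6] keeps the objective $f$ and the constraints $g(x)\le0$, $h(x)=0$. It replaces the complementarity constraints by

$$
P_i(x;t):=(G_i(x)+t)(H_i(x)+t)-t^2\ge0,\qquad Q_i(x;t):=G_i(x)H_i(x)-t^2\le0.
$$

Kanzow and Schwartz devote a separate paper [4] to its inexact version. Their result, as stated in [5, Theorem 4.2], is the following theorem under the stronger assumption $\varepsilon_k=o(t_k^2)$.

**Theorem 4.1** *Let $t_k\downarrow0$ and $\varepsilon_k=o(t_k)$. Let $x^k$ be an $\varepsilon_k$-stationary point of $\mathrm{NLP}^{LF}(t_k)$, and suppose that $x^k\to x^*$. Then $x^*$ is feasible for (1). If MPEC-MFCQ holds at $x^*$, then $x^*$ is C-stationary.*

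**Proof:** We suppress indices and arguments as before. From $P\ge-\varepsilon$ and $Q\le\varepsilon$ we get $G_i(x^*)H_i(x^*)=0$; in particular, $Q\to0$. From

$$
t(G+H+t)=P-Q\ge-2\varepsilon
$$

and $\varepsilon_k=o(t_k)$ we get $G_i(x^*)+H_i(x^*)\ge0$. The constraints on $g$ and $h$ also pass to the limit, so $x^*$ is feasible.

Let $\tau$ and $\delta$ be the multipliers of $P\ge0$ and $Q\le0$, and put $d:=\tau-\delta$. Then (6) holds with

$$
u:=dH+\tau t,\qquad v:=dG+\tau t.
$$

The number $r:=\tau P-\delta Q=dQ+\tau t(G+H+t)$ satisfies $|r|\le2\varepsilon$. Using $uG-vH=\tau t(G-H)$ and $u-v=d(H-G)$, we obtain

$$
(G+H+t)(uG-vH)=(G-H)\,r+(u-v)\,Q.
\tag{10}
$$

Multiplying out $uv$ gives

$$
uv=t^2\big(\tau-\tfrac d2\big)^2+\tfrac34t^2d^2+rd\ \ge\ -\frac{r^2}{3t^2}\ \ge\ -\frac{4\varepsilon^2}{3t^2}.
\tag{11}
$$

Now normalize as in Step 2 of the previous proof. In the limit, (11) yields $u_iv_i\ge0$, and (10) yields

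$$
\big(G_i(x^*)+H_i(x^*)\big)\big(u_iG_i(x^*)-v_iH_i(x^*)\big)=0.
$$

If the first factor vanishes, then $G_i(x^*)=H_i(x^*)=0$, so the second factor vanishes in any case. Hence (9) holds, and the rest of Step 2 applies unchanged. $\square$

This tolerance is sharp as well. For the MPEC in Example 3.2, the point $(0,t)$ is $3ct$-stationary for $\mathrm{NLP}^{LF}(t)$ with $\tau=c/t$ and $\delta=3c/t$. Indeed, $u=-c$, $v=c$, $P=t^2$ and $Q=-t^2$.

## 5 Final Remarks

The identities (7) explain why Scholtes' method tolerates inexactness. The multiplier $\delta$ may be arbitrarily large, but its contribution to $uv$ is the quadratic $t\delta^2-r\delta$, where $r$ consists only of complementarity residuals. This contribution can never fall below $-9\varepsilon^2/(4t)$.

The constraint qualification is used only to exclude $\sigma=0$. Without it, the limit point in either theorem still satisfies the Fritz John conditions (9) with a nonzero multiplier vector. The results of [5] on the local, nonsmooth and L-shaped relaxations are separate statements and have not been treated here.

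## References

[1] R. Andreani, G. Haeser, L.D. Secchin, and P.J.S. Silva: *New sequential optimality conditions for mathematical programs with complementarity constraints and algorithmic consequences.* SIAM Journal on Optimization 29, 2019.

[2] T. Hoheisel, C. Kanzow, and A. Schwartz: *Theoretical and numerical comparison of relaxation methods for mathematical programs with complementarity constraints.* Mathematical Programming 137, 2013, pp. 257–288.

[3] T. Hoheisel, B. Pablos, A.-A. Pooladian, A. Schwartz, and L. Steverango: *A study of one-parameter regularization methods for mathematical programs with vanishing constraints.* arXiv:2006.15662, 2020.

[4] C. Kanzow and A. Schwartz: *Convergence properties of the inexact Lin-Fukushima relaxation method for mathematical programs with equilibrium constraints.* Computational Optimization and Applications 59, 2014, pp. 249–262.

[5] C. Kanzow and A. Schwartz: *The price of inexactness: Convergence properties of relaxation methods for mathematical programs with equilibrium constraints revisited.* Preprint 315, Institute of Mathematics, University of Würzburg, March 2013. Journal version: Mathematics of Operations Research 40, 2015, pp. 253–275. All numbering and hypotheses quoted here refer to the preprint.

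[6] G.H. Lin and M. Fukushima: *A modified relaxation scheme for mathematical programs with complementarity constraints.* Annals of Operations Research 133, 2005, pp. 63–84.

[7] A. Ramos: *Mathematical programs with equilibrium constraints: A sequential optimality condition, new constraint qualifications and algorithmic consequences.* Optimization Online, 2016, revised 2017.

[8] H. Scheel and S. Scholtes: *Mathematical programs with complementarity constraints: Stationarity, optimality, and sensitivity.* Mathematics of Operations Research 25, 2000, pp. 1–22.

[9] S. Scholtes: *Convergence properties of a regularization scheme for mathematical programs with complementarity constraints.* SIAM Journal on Optimization 11, 2001, pp. 918–936.
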